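# Ballast: Bayesian Agreement with Polynomially Fewer than $1/\varepsilon^2$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement protocols let two predictors who observe different features communicate until their predictions nearly coincide. For Bayesian agents with a common prior, Aaronson (2005) proved that $O(1/(\delta\varepsilon^2))$ bits suffice to agree within $\varepsilon$ with probability $1-\delta$, and asked whether this bound is tight. We show that even its exponent is not tight. For every prior and every $\delta\in(0,1)$, two agents with private coins can agree using $O_\delta(\varepsilon^{-2+c\delta^2})$ bits, where $c>0$ is an absolute constant. The signals may be arbitrarily correlated, and no mediator or noisy channel is needed. Our protocol, called *Ballast*, rests on a dichotomy: if no short conversation is very informative, then two bits produce agreement with non-negligible probability. The proof combines a topological minimax argument with a size-biased refinement process.

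## 1 Introduction

Suppose that a model and a human expert predict the same label from different features. Sharing all features may be infeasible, so it is natural to ask how much they must communicate before their predictions match. Aumann (1976) showed that Bayesians with a common prior agree once their posteriors are common knowledge. Geanakoplos and Polemarchakis (1982) showed that announcing posteriors in turn, the *standard protocol*, eventually reaches this point.

Aaronson (2005) made the theory quantitative. A discretized standard protocol achieves agreement within $\varepsilon$, with probability $1-\delta$, after $O(1/(\delta\varepsilon^2))$ bits. The bound does not depend on the size of the signals. The same rate in $\varepsilon$ appears in protocols for calibrated learners (Collina et al., 2025) and in analyses of human–AI alignment (Nayebi, 2025).

These bounds share one argument. While the agents disagree, each message moves a bounded martingale by about $\varepsilon$, which can happen about $\varepsilon^{-2}$ times. Aaronson showed that the standard protocol can need nearly this many messages, and that a different protocol is faster on some instances. His lower bound for arbitrary protocols is only $\Omega(\log(1/\varepsilon))$. This leaves a basic question: *Is the exponent 2 inherent to agreement, or can it be lowered for every prior?*

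We show that it can be lowered. The martingale argument is slow only when short conversations reveal little. In that regime we construct two yes/no questions whose affirmative answers leave the agents in agreement.

**Main contributions**

- We prove that $O_\delta(\varepsilon^{-2+c\delta^2})$ bits suffice for every prior (Theorem 2). To our knowledge, this is the first general bound with an exponent below 2.
- We prove that every prior admits either an informative short conversation or a heavy rectangle on which the agents agree (Theorem 1).
- We give a minimax lemma that calibrates both agents simultaneously, with no assumption on the dependence between their signals (Lemma 3).

**Table 1:** Communication for two agents at constant $\delta$.

| Result | Scope | Bound |
|---|---|---|
| Aaronson (2005) | every prior | $O(\varepsilon^{-2})$ bits |
| Collina et al. (2025) | every prior, also calibrated learners | $O(\varepsilon^{-2})$ messages |
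| Aaronson (2005) | some prior, every protocol | $\Omega(\log(1/\varepsilon))$ bits |
| Ballast (ours) | every prior | $O(\varepsilon^{-2+c\delta^2})$ bits |

### 1.1 Other Related Work

**Agreement and collaboration.** Frongillo et al. (2023) study when agreement implies accuracy. Bedaywi et al. (2026) use regularity-based coarsening to obtain computationally efficient protocols for collaborative decisions. Pawlowitsch et al. (2026) bound disagreement under approximate common knowledge. Our concern is the number of bits needed for agreement itself.

**Variational methods.** Lemma 3 adapts linking arguments (Rabinowitz, 1986) to a function that is quadratic at infinity, as in the theory of generating functions (Viterbo, 1992). Controlling a critical point through the variation of a minimax level in a parameter is an idea of Struwe (1988).

**Regularization.** We use the cut norm and energy increments of Frieze and Kannan (1999), and degree regularization in the spirit of Erdős and Simonovits (1970). The change of measure in Lemma 5 is a form of size-biasing (Lyons et al., 1995). Agreeing rectangles are weighted bipartite relatives of nearly regular induced subgraphs (Alon et al., 2008).

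**Notation.** Logarithms and entropies use base $e$, and $\ell=\log(1/\varepsilon)$. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

## 2 Problem Formulations and Preliminaries

Let $X,Y$ be finite sets, $\rho$ a law on $X\times Y$, and $f:X\times Y\to[0,1]$. Alice observes $x$ and Bob observes $y$, where $(x,y)\sim\rho$. Both know $\rho$ and $f$. A target that is not determined by the signals can be replaced by its conditional mean given them.

The agents exchange bits over a noiseless channel. As in Aaronson's smoothed protocol, they may toss private coins. Let $E_A,E_B$ be their conditional expectations of $f$ given everything they have seen. They **$(\varepsilon,\delta)$-agree** if
$$\Pr(|E_A-E_B|>\varepsilon)\le\delta .$$
A law is *$(\varepsilon,\delta)$-agreeing* if this holds without communication.

**Rectangles.** A rectangle is a pair of functions $P:X\to[0,1]$ and $Q:Y\to[0,1]$. Its *mass* is $\mathbb E_\rho[P(x)Q(y)]$, and its *law* is proportional to $\rho(x,y)P(x)Q(y)$. It is agreeing if its law is.

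The probability of a transcript given $(x,y)$ factors as $P(x)Q(y)$, so every public posterior is the law of a rectangle. Alice's expectation is then $\mathbb E[Qf\mid x]/\mathbb E[Q\mid x]$, whatever her coins were, and similarly for Bob.

To *attempt* a rectangle, Alice says yes with probability $P(x)$ and Bob says yes with probability $Q(y)$. This costs two bits. Both say yes with probability equal to the mass.

**Energy.** Write $m(\rho)=\mathbb E_\rho f$. The mean of the public posterior is a martingale in $[0,1]$. The *gain* of a protocol started at $\rho$ is $\mathbb E(m'-m(\rho))^2$, where $m'$ is the final public mean.

**Cut norm.** Define
$$\sigma(\rho)=\max_{|a|,|b|\le1}\mathbb E_\rho\big[a(x)b(y)(f-m(\rho))\big].$$
Before any communication, $\mathbb E|E_A-m(\rho)|$ and $\mathbb E|E_B-m(\rho)|$ are at most $\sigma(\rho)$. Markov's inequality gives
$$\sigma(\rho)\le\varepsilon\delta/2\quad\Longrightarrow\quad\rho\text{ is }(\varepsilon,\delta)\text{-agreeing}.\tag{1}$$

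In a *soft exchange* with functions $a,b$, Alice sends a random sign $\xi$ of mean $a(x)/2$, and Bob sends a random sign $\zeta$ of mean $b(y)/2$. Each sign has probability at least $1/4$. If $a,b$ attain the cut norm, then
$$\mathbb E|m'-m(\rho)|\ge\mathbb E[\xi\zeta(m'-m(\rho))]=\sigma(\rho)/4 .\tag{2}$$

## 3 Rectangle Formulation and Proposed Method

The classical analysis counts only gain as progress. We also count the chance of landing in an agreeing rectangle. One of the two is always available.

**Theorem 1 (Dichotomy).** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, let $\varepsilon$ be sufficiently small in terms of $\delta$, and let $\ell\le K\le1/\varepsilon$. For every $\rho$ and $f$, at least one of the following holds.*

*(a) Some $(\varepsilon,\delta)$-agreeing rectangle has mass at least $K^{-C/\delta^2}$.*

*(b) Some protocol of at most $\ell^6$ bits has gain at least $(K\varepsilon)^2$.*

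Appendix A derives this from the lemmas of Section 4. The mass in (a) is polynomial in $1/K$, so we can take $K$ to be a small power of $1/\varepsilon$.

**Proposed method.** We choose $K$ to equalize the two rates of progress.

> **Algorithm 1: Ballast**
>
> 1. Set $K=\varepsilon^{-2/(2+C/\delta^2)}$ and $g=(K\varepsilon)^2=K^{-C/\delta^2}$.
> 2. For at most $\lceil2/(g\delta)\rceil$ phases, apply Theorem 1 to the public posterior:
>    - If (a) holds, attempt its rectangle, and stop if both agents say yes.
>    - Otherwise, run the protocol from (b).

Both agents know the public posterior, so these choices need no communication.

**Role of the ballast.** We describe informally how (a) arises. Each agent should say yes when their expectation, *after the other's yes*, is close to a common value. This is a fixed-point condition, and it can have useless solutions. With correlated signals, the two selected sets may almost never occur together.

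We therefore let each agent also say yes with a small additional weight, the *ballast*. It pulls the other agent's expectation downward and guarantees that every selected signal has partners. Pairs involving ballast need not agree, so their total weight must be small. This is possible when the ballast's values are far below the selected values, relative to how much one further bit can move Alice's expectation.

## 4 Theoretical Analysis

### 4.1 Communication Bound

**Theorem 2 (Main result).** *There is an absolute constant $c>0$ such that, for every $\delta\in(0,1)$, some $C_\delta$ satisfies the following. For every $\varepsilon\in(0,1)$, every prior on finite sets $X\times Y$, and every $f:X\times Y\to[0,1]$, the agents can $(\varepsilon,\delta)$-agree using at most*
$$C_\delta\,\varepsilon^{-2+c\delta^2}$$
*bits in the worst case.*

The proof is in Appendix B. In particular, no lower bound of the form $\varepsilon^{-2+o(1)}$ holds at any fixed $\delta$.

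### 4.2 Minimax Selection

Call a law $\pi$ **$s$-flat** if, for every $q:Y\to[0,1]$,
$$\pi\Big(\big|\mathbb E_\pi[q(y)(f-m(\pi))\mid x]\big|>s\Big)\le\frac1{100}.$$
In the next lemma, $\theta_m$ and $\theta'_m$ represent the downward pull of the ballast. All expectations are under $\pi$, and signals of probability zero are discarded.

**Lemma 3 (Selection).** *Let $\pi$ be $s$-flat, $0<\tau\le s$, and $\Gamma\ge2$. Put*
$$J=[m(\pi)-250\Gamma^2s,\ m(\pi)],\qquad r=\frac1{12500\,\Gamma^2}.$$
*Let $\theta_m(x)$ and $\theta'_m(y)$ be affine in $m$, with slopes $\phi(x)$ and $\psi(y)$. Suppose that, for all $m\in J$, both are at least $2s$ pointwise and have mean at most $\Gamma s$.*

*Then there exist $m\in J$, $p:X\to[0,2s/\tau]$ and $q:Y\to[0,2s/\tau]$ such that:*

1. *$\mathbb E[q(f-m)\mid x]-\theta_m(x)\in[0,\tau]$ whenever $p(x)>0$;*
2. *$\mathbb E[p(f-m)\mid y]-\theta'_m(y)\in[0,\tau]$ whenever $q(y)>0$;*
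3. *$\mathbb E[p\theta_m],\mathbb E[q\theta'_m]\le2s$, and hence $\mathbb Ep,\mathbb Eq\le1$;*
4. *$\mathbb E[pq+p\phi+q\psi]\ge r$.*

The proof is in Appendix C. The first three properties hold trivially for $p=q=0$. The fourth gives a lower bound on the mass that does not depend on the precision $\tau$.

### 4.3 Construction of the Ballast

Fix $\eta\in(0,1/10]$. Throughout this subsection, $\varepsilon$ is sufficiently small in terms of $\delta$ and $\eta$, and $\ell\le K\le1/\varepsilon$.

Consider a law $\rho_0$ with marginals $\mu,\nu$, mean $m_0$, and cut norm $\sigma_0>0$. Let
$$v_0(y)=\mathbb E_{\rho_0}[f\mid y],\qquad Y_0=\{y:|v_0(y)-m_0|\le2\sigma_0\}.$$
A *cell* is a function $T:Y\to[0,1]$ that vanishes outside $Y_0$. Write
$$\nu(T)=\mathbb E_\nu T,\qquad Z_T(x)=\mathbb E_{\rho_0}[T\mid x],\qquad E_T(x)=\frac{\mathbb E_{\rho_0}[Tf\mid x]}{Z_T(x)}.$$

A **configuration** $(\alpha,T,T')$ consists of a law $\alpha\ll\mu$ and two cells, subject to two conditions on the support of $\alpha$. First, the functions
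$$Z=Z_T,\qquad Z'=Z_{T'},\qquad h=E_T-(m_0+2\sigma_0),\qquad h'=(m_0-2\sigma_0)-E_{T'}$$
are positive. Second, the *label*
$$\big(\lfloor\log Z\rfloor,\ \lfloor\log Z'\rfloor,\ \lfloor\eta^{-1}\log h\rfloor,\ \lfloor\eta^{-1}\log h'\rfloor\big)$$
is constant. Thus $T$ puts Alice's expectation above every value of $v_0$ on $Y_0$, and $T'$ puts it below them.

Associate with $T$ the law
$$\pi(x,y)=\frac{\alpha(x)\rho_0(y\mid x)T(y)}{Z(x)}.$$
Let $\beta$ be its $Y$-marginal, and set
$$\nu_T=\frac{\nu T}{\nu(T)},\qquad A=\max_{y:\,\beta(y)>0}\frac{\beta(y)}{\nu_T(y)}\ge1,\qquad\bar h=\mathbb E_\alpha h .$$
Call $T$ *flat* if $\pi$ is $10\eta\bar h$-flat. Define $\pi',A',\bar h'$ and flatness of $T'$ in the same way.

**Lemma 4 (Initial configuration).** *Suppose that (b) fails for $\rho$. Then there is a rectangle of mass at least $K^{-O(1)}$ that either is $(\varepsilon,\delta)$-agreeing or has a law $\rho_0$ with the following properties.*

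1. *$\varepsilon\delta/2<\sigma_0\le4K\varepsilon$.*
2. *After any protocol of at most $\ell^6/2$ bits started at $\rho_0$, we have $\mathbb E(E_A-m_0)^2\le K^{O(1)}\sigma_0^2$.*
3. *There is a configuration with $\alpha=\mu(\cdot\mid S)$ and $\mu(S)\ge K^{-O(1)}$, such that $Z,Z'\ge K^{-O(1)}$ and $h,h'\ge\sigma_0$ on $S$.*

**Lemma 5 (Regular configuration).** *There is an absolute constant $A_0$, independent of $\eta$, such that every law $\rho_0$ with these three properties has a configuration in which:*

1. *both cells are flat;*
2. *$A,A'\le A_0$;*
3. *$\bar h,\bar h'\ge\sigma_0/200$;*
4. *$\alpha/\mu$, $1/Z$ and $1/Z'$ are at most $K^{O(1/\eta^2)}$ on the support of $\alpha$.*

The proofs are in Appendices D and E. We regularize both cells because we cannot decide in advance which will be the ballast. We will use the one that is more strongly correlated with $\alpha$. This choice controls the weight of pairs in which both agents are ballast.

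## 5 Conclusion

For every fixed failure probability and every prior, Bayesian agreement needs polynomially fewer than $\varepsilon^{-2}$ bits. The improvement comes from treating an uninformative conversation as structure that can be exploited: it forces a heavy agreeing rectangle to exist. The optimal exponent remains to be determined.

## References

- S. Aaronson. The complexity of agreement. *STOC*, 2005. arXiv:cs/0406061.
- N. Alon, M. Krivelevich, and B. Sudakov. Large nearly regular induced subgraphs. *SIAM J. Discrete Math.*, 2008.
- R. Aumann. Agreeing to disagree. *Annals of Statistics*, 1976.
- M. Bedaywi, S. Emmons, N. Haghtalab, and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
- N. Collina, S. Goel, V. Gupta, and A. Roth. Tractable agreement protocols. *STOC*, 2025. arXiv:2411.19791.
- P. Erdős and M. Simonovits. Some extremal problems in graph theory. *Combinatorial Theory and Its Applications*, 1970.
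- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- R. Frongillo, E. Neyman, and B. Waggoner. Agreement implies accuracy for substitutable signals. *EC*, 2023.
- J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *J. Economic Theory*, 1982.
- R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.
- A. Nayebi. Intrinsic barriers and practical pathways for human-AI alignment: An agreement-based complexity analysis. arXiv:2502.05934, 2025.
- C. Pawlowitsch, S. Schrott, and D. Toneian. Delta-epsilon-common knowledge and quantitative agreement theorems. arXiv:2606.11902, 2026.
- P. Rabinowitz. *Minimax Methods in Critical Point Theory with Applications to Differential Equations*. AMS, 1986.
- M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 1988.
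- C. Viterbo. Symplectic topology as the geometry of generating functions. *Mathematische Annalen*, 1992.

## A Proof for Theorem 1

Set $\Gamma=3204A_0$ and $r=1/(12500\Gamma^2)$. Choose $\eta=c_0\delta$, with an absolute constant $c_0>0$ small enough that
$$2500\Gamma^2\eta\le\tfrac12,\qquad82\eta+4800A_0\eta^2\le r\delta .\tag{3}$$

Assume that (b) fails. If Lemma 4 gives an agreeing rectangle, we are done. Otherwise take the configuration from Lemma 5.

Let $z,z'$ be the minima of $Z,Z'$ on the support of $\alpha$. Replacing $f$ by $1-f$ exchanges the roles of the cells and preserves agreement. We may therefore assume
$$\frac z{\nu(T)}\le\frac{z'}{\nu(T')} .\tag{4}$$

**Applying the selection lemma.** Put $s=10\eta\bar h$, $\tau=\min(s,\eta\varepsilon)$, and $\Delta=\bar h+4\sigma_0+\bar h'$. Define the ballast weights
$$\lambda=\frac{4A_0s}{\bar h\,\nu(T)},\qquad\lambda'=\frac{12sz}{\Delta z'} .$$
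On the supports of $\alpha$ and $\beta$, set
$$\phi=\frac{\lambda'Z'}Z,\qquad\psi=\frac{\lambda\nu T}\beta,\qquad\theta_m=\phi\,(m-E_{T'}),\qquad\theta'_m=\psi\,(m-v_0).$$

We have $m(\pi)=m_0+2\sigma_0+\bar h$, and (3) shows that $J$ has length at most $\bar h/2$. Hence, for $m\in J$,
$$m-E_{T'}\in[\Delta/2,\,2\Delta],\qquad m-v_0\in[\bar h/2,\ \bar h+4\sigma_0]\subseteq[\bar h/2,\,801\bar h].\tag{5}$$

Since the label is constant, $\phi$ is within a factor $e$ of $12s/\Delta$. Thus $2s\le\theta_m\le66s$. Since $A\le A_0$, we have $\psi\ge4s/\bar h$, and by definition $\mathbb E_\beta\psi\le4A_0s/\bar h$. Thus $\theta'_m\ge2s$ and $\mathbb E_\beta\theta'_m\le\Gamma s$.

Lemma 3 now gives $m,p,q$. Extend $p,q$ by zero and define
$$P(x)=\frac{\alpha(x)p(x)}{\mu(x)Z(x)}+\lambda,\qquad Q(y)=T(y)q(y)+\lambda'T'(y),$$
where the first term of $P$ is zero outside the support of $\alpha$. We rescale these functions into $[0,1]$ at the end, which does not affect their law.

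**The ballast is light.** Expanding the product writes the measure $\rho_0PQ$ as four parts. The first is $\pi pq$. The other three have masses
$$\mathbb E_\pi[p\phi],\qquad\mathbb E_\pi[q\psi],\qquad\lambda\lambda'\nu(T').$$
By property 4 of Lemma 3, the total mass is at least $r$. By property 3 and (5), each of $\mathbb E_\pi[p\phi]$ and $\mathbb E_\pi[q\psi]$ is at most $4s/\bar h=40\eta$. By (4),
$$\lambda\lambda'\nu(T')=\frac{48A_0s^2}{\bar h\Delta}\cdot\frac{z\,\nu(T')}{z'\,\nu(T)}\le4800A_0\eta^2 .$$

**The first part agrees.** Let $E_A,E_B$ be the expectations under the law proportional to $\rho_0PQ$. On the support of $\pi$, direct substitution gives
$$E_A(x)-m=\frac{\mathbb E_\pi[q(f-m)\mid x]-\theta_m(x)}{\mathbb E_\pi[q\mid x]+\phi(x)},\qquad
E_B(y)-m=\frac{\mathbb E_\pi[p(f-m)\mid y]-\theta'_m(y)}{\mathbb E_\pi[p\mid y]+\psi(y)} .$$
Properties 1–3 of Lemma 3 imply
$$\mathbb E_\pi\big[pq\,|E_A-E_B|\big]\le\tau\,\mathbb E_\pi p+\tau\,\mathbb E_\pi q\le2\eta\varepsilon .$$
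So the event $|E_A-E_B|>\varepsilon$ has mass at most $2\eta$ in the first part. Its mass in all four parts is at most $r\delta$ by (3). The law is therefore $(\varepsilon,\delta)$-agreeing.

**The rectangle is heavy.** Let $U$ be the maximum of $\alpha/(\mu Z)$ on the support of $\alpha$, so that $U\le K^{O(1/\eta^2)}$. The definition of the cut norm gives
$$\bar h\le\mathbb E_\pi[f-m_0]\le U\sigma_0\le4UK\varepsilon .$$
Hence $s/\tau=\max(1,10\bar h/\varepsilon)\le K^{O(1/\eta^2)}$.

Summing $\alpha\le U\mu Z$ gives $1\le U\nu(T)$, so $\lambda\le U$. Also $\lambda'\le1/z'$. Consequently $P,Q\le K^{O(1/\eta^2)}$.

After dividing $P$ and $Q$ by their maxima, we obtain a rectangle of $\rho_0$-mass at least $rK^{-O(1/\eta^2)}$. Multiplying it by the rectangle that defines $\rho_0$ gives (a). ∎

## B Proof for Theorem 2

It suffices to treat small $\varepsilon$. A protocol for a smaller tolerance also works for a larger one, and $C_\delta$ absorbs the difference. For small $\varepsilon$, the value of $K$ in Algorithm 1 lies in $[\ell,1/\varepsilon]$.

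Run the algorithm without its limit on phases. Let $N_a$ and $N_b$ count the phases of each kind.

Each phase of kind (a) stops the protocol with probability at least $g$, so $g\,\mathbb EN_a\le1$. Each phase of kind (b) gives the public mean an increment of conditional variance at least $g$. Martingale increments are orthogonal and the mean lies in $[0,1]$, so $g\,\mathbb EN_b\le1/4$.

By Markov's inequality, the limit is exceeded with probability at most $\delta$. If the protocol stops in time, its posterior is $(\varepsilon,\delta)$-agreeing. Algorithm 1 thus achieves $(\varepsilon,2\delta)$-agreement with
$$O\!\left(\frac{\ell^6}{g\delta}\right)=O\!\left(\frac{\ell^6}\delta\,\varepsilon^{-2+4\delta^2/(C+2\delta^2)}\right)$$
bits. Padding with zeros after stopping makes the length fixed. Replace $\delta$ by $\delta/2$ and take any positive $c<1/(C+1)$. ∎

## C Proof for Lemma 3

Write $\bar m=m(\pi)$, $m_1=\bar m-250\Gamma^2s$, and $(G_mq)(x)=\mathbb E[q(f-m)\mid x]$. Norms, gradients and adjoints refer to $L^2(\pi)$. In this proof only, $C'$ denotes constants that may depend on the data of the lemma. They do not enter the conclusion.

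**The functional.** Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'\le2$. For $\omega=(p,u,q,v)\in\mathbb R^X\times\mathbb R^X\times\mathbb R^Y\times\mathbb R^Y$, define
$$L_m(\omega)=s\,\mathbb E\chi(u/\tau)+s\,\mathbb E\chi(v/\tau)+\mathbb E[p(G_mq-\theta_m-u)]-\mathbb E[q(\theta'_m+v)] .$$
The components of its gradient in $p,q,u,v$ are, respectively,
$$G_mq-\theta_m-u,\qquad G_m^*p-\theta'_m-v,\qquad\tfrac s\tau\chi'(u/\tau)-p,\qquad\tfrac s\tau\chi'(v/\tau)-q .\tag{6}$$
In particular, uniformly in $m\in J$,
$$\|\omega\|\le C'(1+\|\nabla L_m(\omega)\|).\tag{7}$$

At a critical point, (6) gives the required ranges of $p,q$ and properties 1 and 2. It also gives
$$\mathbb E[p(\theta_m+u)]=\mathbb E[pq(f-m)]=\mathbb E[q(\theta'_m+v)]\le2s-L_m(\omega).$$
Since $pu,qv\ge0$ there, property 3 follows if $L_m(\omega)\ge0$. Finally,
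$$-\partial_mL_m=\mathbb E[pq+p\phi+q\psi].$$

Set
$$F(\omega,m)=L_m(\omega)-s/50-r(\bar m-m).$$
It suffices to find a critical point of some $L_m$, $m\in J$, at which $F=0$ and $\partial_mF\le0$. Suppose there is none.

**A flow that preserves $F<0$.** On the closed set $\{m\in J,\ F=0,\ \partial_mF\le0\}$, the ratio $|\partial_mF|/\|\nabla L_m\|^2$ is continuous. It is bounded by (7), since $|\partial_mF|\le C'(1+\|\omega\|^2)$. Choose $M>0$ larger than its supremum, and consider
$$m(t)=\bar m-t,\qquad\dot\omega=-M\nabla L_{m(t)}(\omega),\qquad0\le t\le\bar m-m_1 .$$
The vector field is globally Lipschitz in $\omega$. Its flow maps $\Theta_t$ are therefore homeomorphisms, and their inverses send bounded sets to bounded sets uniformly in $t$.

Whenever $F=0$, the choice of $M$ gives
$$\frac{d}{dt}F=-\partial_mF-M\|\nabla L_m\|^2<0 .$$
Thus a trajectory that starts with $F<0$ keeps $F<0$.

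**A low surface.** For $(p,v)\in\mathbb R^X\times\mathbb R^Y$, let $\gamma(p,v)$ be the point with
$$q=\chi(v/\tau),\qquad u=G_{\bar m}q-\theta_{\bar m}.$$
At this point,
$$L_{\bar m}=s\,\mathbb E\chi(u/\tau)+\mathbb E[q(s-\theta'_{\bar m}-v)]\le s\,\pi(u>0)\le s/100 .$$
Here we used that $q>0$ implies $v>0$, that $\theta_{\bar m},\theta'_{\bar m}\ge2s$, and flatness. Hence $F<0$ along every trajectory $\Theta_t\gamma(p,v)$.

**A high surface.** Let $q_*(v)=(1-\chi(v/\tau-1))/(40\Gamma)$. For $\kappa>0$, define
$$\Phi_m(\omega)=\big(u-G_mq+\theta_m+\kappa p,\ \ q-q_*(v)+\kappa v\big).$$
Suppose that $\Phi_m(\omega)=0$, and put $u_*=G_mq_*(v)-\theta_m$. Then $u=u_*-\kappa(G_mv+p)$. Since $q_*(v)=0$ for $v\ge2\tau$,
$$\mathbb E[q_*(v)(\theta'_m+v)]\le\frac{\Gamma s+2\tau}{40\Gamma}\le\frac s{20}.$$
Substituting into $L_m$ and using that $\chi$ is Lipschitz, we obtain
$$L_m(\omega)\ge s\,\pi(u_*\ge\tau)+s\,\pi(v\ge\tau)-\frac s{20}+\kappa\big(\|p\|^2+\|v\|^2-C'\|p\|-C'\|v\|\big),\tag{8}$$
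where $C'$ does not depend on $\kappa$.

We claim that at $m=m_1$, one of the two probabilities in (8) is at least $1/10$. Suppose $\pi(v\ge\tau)<1/10$. Then $\tilde q=40\Gamma q_*(v)$ takes values in $[0,1]$ and has mean at least $9/10$. By Markov's inequality and flatness, the conditions
$$\mathbb E[\tilde q\mid x]\ge\tfrac12,\qquad G_{\bar m}\tilde q\ge-s,\qquad\theta_{m_1}\le2\Gamma s$$
hold together with probability at least $1-\frac15-\frac1{100}-\frac12>\frac1{10}$. On this event,
$$u_*\ge\frac{125\Gamma^2s-s}{40\Gamma}-2\Gamma s\ge s\ge\tau .$$
This proves the claim.

Fix $\kappa$ small enough that the last term of (8) always exceeds $-s/100$. Since $s/50+r(\bar m-m_1)=s/25$, we get
$$\Phi_{m_1}(\omega)=0\quad\Longrightarrow\quad F(\omega,m_1)>0 .\tag{9}$$

**The surfaces must meet.** Consider the maps
$$H_t=\Phi_{m(t)}\circ\Theta_t\circ\gamma$$
from $\mathbb R^X\times\mathbb R^Y$ to itself. Their zeros lie in one bounded set. Indeed, a point with $\Phi_m=0$ and $F<0$ has bounded $p,v$ by (8), and hence bounded $q,u$. Its preimage under $\Theta_t\circ\gamma$ is then bounded too.

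The map
$$H_0(p,v)=\big(\kappa p,\ \kappa v+\chi(v/\tau)-q_*(v)\big)$$
is a bounded perturbation of $\kappa$ times the identity. Its Brouwer degree on a large ball is therefore $1$. By homotopy invariance, $H_{\bar m-m_1}$ has a zero. At the corresponding point, $F<0$ by the flow and $F>0$ by (9). This is a contradiction. ∎

## D Proof for Lemma 4

For small $\varepsilon$ we have $K\ge\max(8/\delta,1/\eta)$. Since (b) fails, (2) gives $\sigma(\rho)\le4K\varepsilon$.

**Choosing $\rho_0$.** Let $B$ be an absolute constant, fixed below, and put $b_0=16^{-B}/2$. Start at $\rho$. While the cut norm exceeds $\varepsilon\delta/2$ and some rectangle of relative mass at least $b_0$ has at most half that cut norm, pass to its law.

There are $O(\log K)$ moves, so the final rectangle has mass $\omega_0\ge K^{-O(1)}$. If its cut norm is at most $\varepsilon\delta/2$, it is agreeing by (1). Otherwise its law $\rho_0$ has property 1, and
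$$\text{every rectangle of $\rho_0$-mass at least $b_0$ has cut norm greater than }\sigma_0/2 .\tag{10}$$

**The moment bound.** Take a protocol of at most $\ell^6/2$ bits started at $\rho_0$. From $\rho$, attempt the rectangle defining $\rho_0$ and run this protocol on success. Finally, let Alice announce which interval of an $\varepsilon$-grid contains $E_A$.

This uses at most $\ell^6$ bits, and the final public mean is within $\varepsilon$ of $E_A$. Failure of (b) gives $\mathbb E(E_A-m(\rho))^2\le4K^2\varepsilon^2$. Conditional on success, $E_A$ has mean $m_0$, so its variance is at most $4K^2\varepsilon^2/\omega_0$. Property 2 follows because $\varepsilon\le K\sigma_0$.

**Moving Alice in both directions.** Markov's inequality gives $\nu(Y_0)\ge1/2$. Let $\rho_1$ be $\rho_0$ conditioned on $y\in Y_0$, and let $u_1(x)=\mathbb E_{\rho_1}[f\mid x]$. By the definition of $\sigma_0$,
$$\mathbb E_{\rho_1}|u_1-m_0|\le2\sigma_0 .\tag{11}$$

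Run $B$ soft exchanges from $\rho_1$. Every resulting rectangle has $\rho_0$-mass at least $b_0$. By (2), (10), and continuity, we can scale the maximizing functions $a,b$ in each exchange so that the public mean moves by exactly $\sigma_0/8$ in expected absolute value. Each outcome has probability at least $1/16$, so each move has size at most $2\sigma_0$.

Let $W$ be the total move. Orthogonality gives $\mathbb EW^2\ge B\sigma_0^2/64$, and Azuma's inequality gives $\mathbb EW^4=O(B^2\sigma_0^4)$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}=\Omega(\sqrt B\,\sigma_0).$$
Fix $B$ so that this is at least $20\sigma_0$. By (11) and Jensen's inequality, Alice's final expectation satisfies $\mathbb E|E_A-m_0|\ge18\sigma_0$.

Define
$$R_\pm(x)=\mathbb E\big[(\pm(E_A-m_0)-3\sigma_0)_+\mid x\big].$$
Since $\mathbb E[E_A\mid x]=u_1(x)$,
$$\min(R_+,R_-)\ge\tfrac12\,\mathbb E\big[|E_A-m_0|\,\big|\,x\big]-\tfrac12|u_1-m_0|-3\sigma_0 .$$
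Thus $\min(R_+,R_-)$ has mean at least $5\sigma_0$ under $\rho_1$. Its second moment is at most $K^{O(1)}\sigma_0^2$ by property 2. By Cauchy–Schwarz, it is positive with probability at least $K^{-O(1)}$.

**Extracting the configuration.** The signals $x$ with $\rho_0(Y_0\mid x)\le t$ have $\rho_1$-probability at most $2t$. Discard them for a suitable $t=K^{-O(1)}$, losing at most half of the probability just obtained.

Each remaining $x$ has one transcript with $E_A>m_0+3\sigma_0$ and another with $E_A<m_0-3\sigma_0$. Bob's weights for these transcripts, relative to $\rho_0$, are cells $T,T'\ge4^{-B}\mathbf 1_{Y_0}$. They give $Z,Z'\ge K^{-O(1)}$ and $h,h'\in[\sigma_0,1]$ at $x$.

There are at most $16^B$ pairs of transcripts and $O(\ell^4/\eta^2)\le K^{O(1)}$ possible labels. Hence one pair and one label serve a set $S$ with $\mu(S)\ge\rho_1(S)/2\ge K^{-O(1)}$. ∎

## E Proof for Lemma 5

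We use three standard facts:

- Pinsker's inequality: $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P\|Q)}$.
- The variational bound: $\mathbb E_PV\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^V$.
- An integer random variable $V$ has entropy $O(\log(2+\mathbb E|V|))$.

### E.1 The size-biased process

Start with the configuration $(\alpha_0,T_0,T'_0)$ from Lemma 4, and draw $x\sim\alpha_0$. Its bounds on $\mu(S)$, $Z$ and $Z'$ imply that initially $A,A'\le K^{O(1)}$.

One round splits the current cell $T$ as follows. If $T$ is not flat, let $b:Y\to[0,1]$ witness the failure. Otherwise put $b=1$. For $\beta(y)>0$, let
$$k(y)=\big\lfloor\log\big(A\,\nu_T(y)/\beta(y)\big)\big\rfloor\ge0 .$$
For $i=(k,j)$ with $j\in\{0,1\}$, define
$$g_{k,1}=\mathbf 1[k(y)=k]\,b,\qquad g_{k,0}=\mathbf 1[k(y)=k]\,(1-b),$$
and set $g_i=0$ where $\beta=0$.

Let $w_i(x)=\mathbb E_\pi[g_i\mid x]$, and let $h_i(x)$ be the value of $h$ for the cell $Tg_i$. Terms with $w_i=0$ are omitted. Then $\sum_iw_i=1$ and $\sum_iw_ih_i=h$. Put
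$$N=\sum_iw_i(h_i)_+\ge h,\qquad w_i^*=\frac{w_i(h_i)_+}N .$$

Draw $i\sim w^*(x)$ and replace $T$ by $Tg_i$. Independently given $x$, do the same for $T'$, using $h'$. Append both outcomes and the new label of $x$ to the *record*. Let the new $\alpha$ be the law of $x$ given the record. The result is again a configuration, determined by the record. We write $\mathbb E^*$ for expectation in this process.

Define the drift
$$d(x)=\sum_iw_i^*\log\frac{h_i}h=\mathrm{KL}(w^*\|w)+\log\frac Nh\ge0 .\tag{12}$$
On the support of $w^*$ we have $h/h_i\le w_i/w_i^*$. Pinsker's inequality therefore gives
$$\sum_iw_i^*\Big|\log\frac{h_i}h\Big|\le d+2\sum_i(w_i-w_i^*)_+\le d+\sqrt{2d}.\tag{13}$$
If $d\le1$, then $N/h\le e^d\le1+2d$, so
$$\sum_iw_i\frac{|h_i-h|}h\le\|w^*-w\|_1+2\Big(\frac Nh-1\Big)\le6\sqrt d .\tag{14}$$

Let $D_t=\mathbb E^*[d+d']$ and $a_t=\mathbb E^*\log(AA')$, evaluated at the start of round $t$. Let $H_t$ be the entropy of that round's entry given the earlier record. Subscripts $0,t,n$ on $h$ and $Z$ below denote time. Then
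$$\mathcal D_n:=\sum_{t<n}D_t=\mathbb E^*\log\frac{h_n}{h_0}+\mathbb E^*\log\frac{h'_n}{h'_0}.$$

### E.2 Entropy and regularity

We prove that
$$\sum_{t<n}(a_t+H_t)=O\big(n+\log K+\mathcal D_n/\eta^2\big).\tag{15}$$

First we bound $H_t$. Given the past, an entry is determined by two classes $k,k'$, two bits, and four integer increments of the label.

Under the unbiased law $\alpha(x)w_i(x)$, class $k$ has probability at most $Ae^{-k}$, so $\mathbb Ee^{k/2}\le3A$. The variational bound and (12) give $\mathbb E^*k=O(1+a_t+D_t)$.

The change in $\log Z$ is $\log w_i(x)$. By (12),
$$\mathbb E^*\log\frac1{w_i(x)}\le H(i\mid\text{past})+D_t ,\tag{16}$$
which is also $O(1+a_t+D_t)$. By (13), the increment of $\lfloor\eta^{-1}\log h\rfloor$ has mean absolute value $O(1+D_t/\eta^2)$. The primed quantities obey the same bounds. Therefore
$$H_t=O\big(\log(2+a_t+D_t/\eta^2)\big).\tag{17}$$

Next we bound the new value of $A$. Suppose that the entry has conditional probability $\varpi$ given the past. Let $R$ be the maximum of $h_i/h$ on the new support. We have $\alpha_{\rm new}\le\alpha w_i^*/\varpi$, $w_i^*\le Rw_i$ on that support, and $Z_{\rm new}=Zw_i$. Hence
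$$\beta_{\rm new}\le\frac R\varpi\,\beta g_i .$$
Also $\nu_{Tg_i}=\nu_Tg_i/\mathbb E_{\nu_T}g_i$. The ratio $\beta/\nu_T$ varies by at most a factor $e$ on the support of $g_i$, so
$$A_{\rm new}\le\frac{eR}\varpi\,\mathbb E_\beta g_i\le\frac{eR}\varpi .$$

The old and new labels are constant, so $R\le e^{2\eta}h_i(x)/h(x)$ at the realized $x$. Taking logarithms and expectations for both cells, and using (17), gives
$$a_{t+1}\le3+D_t+2H_t\le\tfrac12a_t+O(1+D_t/\eta^2).$$
Summing this inequality, with $a_0=O(\log K)$, and using (17) again proves (15).

### E.3 The total drift is small

We prove that
$$\mathcal D_n=O(\log K)\qquad\text{for all }n\le\ell^2 .\tag{18}$$

Since $h_0,h_0'\ge\sigma_0$ and $h_n,h_n'\le1$, we have the crude bound $\mathcal D_n=O(\ell)$. For small $\varepsilon$, (15) then shows that the record has entropy $O(\ell^2)$. Let $\mathcal G$ be the event that the realized record has probability at least $e^{-\ell^3}$. By Markov's inequality, $\mathcal G$ fails with probability $O(1/\ell)$.

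Consider the following real protocol, started at $\rho_0$. The agents attempt the rectangle $(\mathbf 1_S,T_0)$ and stop on failure. In each of $n$ rounds:

1. Bob sends $i$ with probability $g_i(y)$.
2. Alice stops if $h_i(x)\le0$.
3. Otherwise, she draws the outcome for $T'$ from its size-biased law and sends it with her new label.

A speaker also stops in place of any message that would give the partial record probability below $e^{-\ell^3}$ in the size-biased process. At most $e^{\ell^3}$ messages other than "stop" are possible at each turn. The protocol therefore has $O(\ell^5)\le\ell^6/2$ bits.

On a completed run, Bob's weight is $T_n$, so $E_A=m_0+2\sigma_0+h_n(x)$.

Compare the probabilities of a pair consisting of $x$ and a record in $\mathcal G$. The factors for $T'$ are identical in the two processes. The factors for $T$ satisfy $w_i^*/w_i\le h_i/h$, and these ratios telescope. Thus
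$$\frac{\Pr^*(x,\text{record})}{\Pr_{\rm real}(x,\text{record})}\le\frac1{\mu(S)Z_0(x)}\cdot\frac{h_n(x)}{h_0(x)}\le K^{O(1)}\frac{h_n(x)}{h_0(x)} .$$
Property 2 of Lemma 4 now gives
$$\mathbb E^*\Big[\frac{h_n}{h_0}\mathbf 1_{\mathcal G}\Big]\le K^{O(1)}\,\frac{\mathbb E_{\rm real}(E_A-m_0)^2}{\sigma_0^2}\le K^{O(1)} .$$

By Jensen's inequality, $\mathcal G$ contributes at most $\log(1+K^{O(1)})$ to $\mathbb E^*\log(h_n/h_0)$. Its complement contributes at most $O(1/\ell)\log(1/\sigma_0)=O(1)$. Exchanging the two cells gives the same bound for $h'$, which proves (18).

### E.4 Choosing a round

Suppose that $T$ is not flat. Since $|h-\bar h|\le2\eta\bar h$, its witness $b$ satisfies
$$\sum_iw_i|h_i-h|\ge\big|\mathbb E_\pi[b\,(f-E_T(x))\mid x]\big|\ge8\eta\bar h\ge6\eta h(x)$$
on a set of $\alpha$-measure at least $1/100$. By (14), $d\ge\eta^2$ on this set. Hence, in round $t$, the probability that some cell is not flat is at most $100D_t/\eta^2$.

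Take $n=\lceil C_1\eta^{-2}\log K\rceil$ for a sufficiently large absolute constant $C_1$. For small $\varepsilon$, we have $n\le\ell^2$. Choose $t$ uniformly from $\{0,\dots,n-1\}$ and consider the configuration at time $t$.

1. By (18), both cells are flat except with probability $1/10$.

2. By (15) and (18), the nonnegative variable $\log(AA')$ has mean $O(1)$. Thus $A,A'\le A_0$ except with probability $1/10$, for an absolute constant $A_0$.

3. Since $\sum_iw_i^*h/h_i\le1$, we have $\mathbb E^*[h_0/h_t]\le1$, and likewise for $h'$. So $h_t,h'_t\ge\sigma_0/100$ except with probability $1/50$. Constancy of the label then gives $\bar h,\bar h'\ge\sigma_0/200$.

4. By (15), (16) and (18), the nonnegative variable
$$\log\frac1{\Pr^*(\text{record up to }t)}+\log\frac{Z_0}{Z_t}+\log\frac{Z'_0}{Z'_t}$$
has mean $O(n)$. It is therefore $O(n)$ except with probability $1/10$. Since $\alpha\le\alpha_0/\Pr^*(\text{record up to }t)$ and the label is constant, this bounds $\alpha/\mu$, $1/Z$ and $1/Z'$ by $K^{O(1/\eta^2)}$.

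The failure probabilities sum to less than one, so some configuration has all four properties. ∎

## F Limitations

The constant $c$ produced by the proof is extremely small, and the improvement in the exponent vanishes as $\delta\to0$. We do not determine whether some positive power of $1/\varepsilon$ is necessary at constant $\delta$, which Aaronson also asked. The protocol uses private randomness and full knowledge of the prior, and we give no bound on the computation needed to find its rectangles. As in Aaronson's theorem, the guarantee concerns agreement between the two predictions. It does not say that they match the prediction based on both signals.
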